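# A short proof of global convergence for a low-rank augmented Lagrangian method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Hu proved that every limit point of their inexact augmented Lagrangian method (ALM) for low-rank semidefinite programs is a KKT point. We give a short proof that compares each iterate only with the next. After a summable correction, the ordinary Lagrangian is nondecreasing along the iterates. A limit point forces it to converge, and its increments dominate the squared infeasibility. No optimal multiplier, feasible point, dual function or upper bound on the penalty parameter is used. The same inequality also gives a stronger theorem, in which the tolerances need only tend to zero.

## 1. Introduction

This paper concerns the semidefinite program

$$
\inf_{X\succeq0}\ \langle C,X\rangle\quad\text{s.t.}\quad\mathcal A(X)=b,\quad\mathcal B(X)=d.\tag{SDP}
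$$

The constraints $\mathcal A(X)=b$ are general linear equations, and $\mathcal B(X)=d$ defines a manifold after the Burer–Monteiro factorization $X=YY^\intercal$ [4].

Building on [6, 11], Wang and Hu [10] handle the first group of constraints by an inexact ALM and solve each subproblem on this manifold. Their main theoretical result [10, Theorem 4.9] says that every limit point is a KKT point, provided that the factors are bounded and the subproblem tolerances are summable. All the KKT conditions except $\mathcal A(X)=b$ follow by continuity, so the task is to prove feasibility.

**Related literature.** The proof in [10] fixes a KKT point $(X^\star,y^\star,S^\star)$ and adds two variational inequalities, one at that point and one at the iterate. It inserts the result into an expansion of $\|y^{k+1}-y^\star\|^2$ and sums over $k$, using both a lower and an upper bound on the penalty parameter. Comparison with an optimal multiplier also underlies the recent analysis in [1].

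A second classical approach uses the ascent of dual values. It rests on Rockafellar's identification of the ALM with a dual proximal point method [8]; see [5] for proximal methods analyzed as descent methods. Liu, Liu and Ma [7, Theorem 3.4] obtain feasibility from an inexact ascent inequality for the augmented dual function. They assume a fixed penalty, a bounded domain and an optimal multiplier. Problems without multipliers or feasible points are studied in [2] through proximal point theory.

The closest result is that of Tang and Toh [9, Theorem 1]. Adapting Rockafellar's analysis, they show that the KKT residual of a preconditioned ALM tends to zero, given a feasible point, bounded primal iterates and summable errors. They need neither an optimal multiplier nor an upper bound on the penalty. Their error is the distance from the negative dual slack $-S$ to the normal cone of the semidefinite cone at $X$, which the stopping criteria of [10] do not control. For example, the scalars $S=1$ and $Y=\varepsilon/2>0$ give $|2SY|=\varepsilon$, while that distance is $1$.

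The ascent idea belongs to these works, and we claim no priority for it.

**Contributions.**

- We give a self-contained proof of [10, Theorem 4.9] at full strength (Theorem 4.1). It uses one inequality and the fact that a monotone sequence with a convergent subsequence converges.
- We show that the tolerances need not be summable (Theorem 5.1). The analyses in [7, 9, 10] all assume summability, and we are not aware of an earlier statement of this extension. The proof of Theorem 4.1 does not depend on it.

Our proof is simpler than those in [7, 9, 10] in two respects. (1) It has no comparison point, whether optimal as in [7, 10] or feasible as in [9]. The limit point in the statement already stops the ascent, so no separate bound has to be proved. (2) It only evaluates the ordinary Lagrangian at the iterates, so no squared distance, dual function or subdifferential has to be estimated. The saving is smallest relative to [9], whose theorem does not cover the present stopping criteria.

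Section 2 fixes notation and Section 3 describes the method. Section 4 contains the short proof, Section 5 removes summability, and Section 6 concludes.

## 2. Notation and preliminaries

Let $\mathbb S_n$ be the space of real symmetric $n\times n$ matrices. For both matrices and vectors, we write $\langle U,V\rangle=\operatorname{Tr}(U^\intercal V)$ and $\|U\|^2=\langle U,U\rangle$. The data of (SDP) are $C,A_i,B_i\in\mathbb S_n$, $b\in\mathbb R^m$ and $d\in\mathbb R^l$, with

$$
\mathcal A(X)=(\langle A_i,X\rangle)_{i=1}^m,\qquad\mathcal B(X)=(\langle B_i,X\rangle)_{i=1}^l.
$$

The adjoint maps are $\mathcal A^*(y)=\sum_iy_iA_i$ and $\mathcal B^*(z)=\sum_iz_iB_i$.

A triple $(X,y,S)$ is a *KKT point*, with multiplier $z\in\mathbb R^l$, if

$$
\begin{gathered}
\mathcal A(X)=b,\qquad\mathcal B(X)=d,\qquad X\succeq0,\\
S=C-\mathcal A^*(y)-\mathcal B^*(z)\succeq0,\qquad XS=0.
\end{gathered}\tag{2.1}
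$$

Such an $X$ is optimal, because $\langle C,X'-X\rangle=\langle S,X'\rangle\ge0$ for every feasible $X'$. We will use the elementary bound $\langle S,X\rangle\ge\lambda_{\min}(S)\operatorname{Tr}(X)$, valid for $S\in\mathbb S_n$ and $X\succeq0$.

## 3. The factorized augmented Lagrangian framework

This section recalls the setting of [10]. Put

$$
\mathcal M=\{X\succeq0\mid\mathcal B(X)=d\},\qquad
\mathcal N_p=\{Y\in\mathbb R^{n\times p}\mid\mathcal B(YY^\intercal)=d\}.
$$

Of the standing assumptions in [10], we keep only the following, which is vacuous when $l=0$.

**Assumption 3.1.** $B_iB_j=0$ whenever $i\ne j$, and every $d_i$ is nonzero.

For $Y\in\mathcal N_p$, the matrices $B_iY$ are then pairwise orthogonal, and they are nonzero because $\langle B_iY,Y\rangle=d_i$. Up to a factor of $2$, they are the gradients of the equations defining $\mathcal N_p$. Hence $\mathcal N_p$ is an embedded submanifold, and the $B_iY$ form an orthogonal basis of its normal space at $Y$.

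In particular, $\operatorname{Tr}(B_i^2X)=\|B_iY\|^2>0$ for every $X=YY^\intercal\in\mathcal M$. The maps

$$
z_i(X,y)=\frac{\operatorname{Tr}\big(B_i(C-\mathcal A^*(y))X\big)}{\operatorname{Tr}(B_i^2X)},\qquad
S(X,y)=C-\mathcal A^*(y)-\mathcal B^*(z(X,y))\tag{3.1}
$$

are therefore continuous on $\mathcal M\times\mathbb R^m$.

The ordinary Lagrangian and the objective of the $k$-th subproblem are

$$
L(X,y)=\langle C,X\rangle-\langle y,\mathcal A(X)-b\rangle,\qquad
\Psi_k(Y)=L(YY^\intercal,y^k)+\frac{\sigma_k}{2}\|\mathcal A(YY^\intercal)-b\|^2.
$$

> **Algorithm 3.1 (inexact ALM [10]).** Given $\sigma_0,\sigma_{\min}>0$, set $y^0=0$. For $k=0,1,\ldots$:
>
> 1. Find an approximate minimizer $Y^{k+1}$ of $\Psi_k$ on $\mathcal N_p$, where $p$ may depend on $k$.
> 2. Set $X^{k+1}=Y^{k+1}(Y^{k+1})^\intercal$ and $r^{k+1}=\mathcal A(X^{k+1})-b$.
> 3. Set $y^{k+1}=y^k-\sigma_kr^{k+1}$ and $S^{k+1}=S(X^{k+1},y^{k+1})$.
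> 4. Choose any $\sigma_{k+1}\ge\sigma_{\min}$.

Wang and Hu also require $\sigma_{k+1}\le\sigma_{\max}$, which we do not need.

By Step 3, the Euclidean gradient of $\Psi_k$ at $Y^{k+1}$ is $2(C-\mathcal A^*(y^{k+1}))Y^{k+1}$. Its coefficient along the normal basis vector $B_iY^{k+1}$ is $2z_i(X^{k+1},y^{k+1})$. Subtracting the normal component gives the known formula [10, 11] for the Riemannian gradient:

$$
\operatorname{grad}\Psi_k(Y^{k+1})=2S^{k+1}Y^{k+1}.\tag{3.2}
$$

## 4. Global convergence

**Theorem 4.1** (cf. [10, Theorem 4.9]). *Let Assumption 3.1 hold, and let $\{\varepsilon_k\}$ and $\{\tau_k\}$ be summable sequences of nonnegative numbers. Suppose that Algorithm 3.1 produces a bounded sequence $\{Y^k\}$ with*

$$
\|\operatorname{grad}\Psi_k(Y^{k+1})\|\le\varepsilon_k,\qquad\lambda_{\min}(S^{k+1})\ge-\tau_k\qquad(k\ge0).\tag{4.1}
$$

*Then every limit point $(\hat X,\hat y,\hat S)$ of $\{(X^k,y^k,S^k)\}_{k\ge1}$ satisfies (2.1) with the multiplier $\hat z=z(\hat X,\hat y)$.*

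For $k\ge1$, write

$$
L_k=L(X^k,y^k),\qquad e_k=D^2\tau_{k-1}+\tfrac12D\varepsilon_{k-1},\qquad\text{where }D=\sup_{j\ge1}\|Y^j\|.
$$

The only estimate we need says that $X^k$ almost minimizes $L(\cdot,y^k)$ among the iterates.

**Lemma 4.2.** *If (4.1) holds and $D<\infty$, then for all $j,k\ge1$,*

$$
L_k\le L(X^j,y^k)+e_k.\tag{4.2}
$$

*For $j=k+1$, this reads*

$$
\sigma_k\|r^{k+1}\|^2\le L_{k+1}-L_k+e_k.\tag{4.3}
$$

*Proof.* For $X\in\mathcal M$ we have $\mathcal B(X-X^k)=0$. Hence, by (3.1), (3.2) and (4.1),

$$
L(X,y^k)-L_k=\langle S^k,X\rangle-\langle S^kY^k,Y^k\rangle\ge-\tau_{k-1}\operatorname{Tr}(X)-\tfrac12D\varepsilon_{k-1}.\tag{4.4}
$$

Taking $X=X^j$, whose trace is $\|Y^j\|^2\le D^2$, gives (4.2). Step 3 gives $L(X^{k+1},y^k)=L_{k+1}-\sigma_k\|r^{k+1}\|^2$, and (4.3) follows. ∎

*Proof of Theorem 4.1.* By (4.3), the sequence $L_k+\sum_{i=1}^{k-1}e_i$ is nondecreasing, with increments at least $\sigma_{\min}\|r^{k+1}\|^2$. It has a finite limit along the subsequence that defines $(\hat X,\hat y,\hat S)$, so it converges. Its increments therefore tend to zero. Thus $r^k\to0$ and $\mathcal A(\hat X)=b$.

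The other conditions pass to the limit. Since $\mathcal M$ is closed and the maps (3.1) are continuous, $\hat X\in\mathcal M$ and $\hat S=C-\mathcal A^*(\hat y)-\mathcal B^*(\hat z)$. The bounds $\lambda_{\min}(S^k)\ge-\tau_{k-1}$ and $\|X^kS^k\|=\|Y^k(S^kY^k)^\intercal\|\le\frac12D\varepsilon_{k-1}$ give $\hat S\succeq0$ and $\hat X\hat S=0$. ∎

**Remark 4.3.** Estimate (4.4) appears in the proof of [10, Lemma 4.10] with $X=X^\star$. Applying it at $X=X^{k+1}$ instead makes the rest of that lemma and all of [10, Lemma 4.11] unnecessary.

**Remark 4.4.** The conclusion $r^k\to0$ of [10, Lemma 4.11] also follows without a limit point, as long as some $X$ is feasible. Indeed, (4.4) then gives $L_k\le\langle C,X\rangle+o(1)$, so the monotone sequence is again bounded. The existence of a limit point is not asserted in Theorem 4.1 or in [10, Theorem 4.9]. Under the assumptions of [10] it can be read off from the distance estimate there. Remark 5.3 gives another sufficient condition.

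## 5. Global convergence without summability

Using (4.2) for all pairs of indices gives a stronger result.

**Theorem 5.1.** *Theorem 4.1 remains true when summability is replaced by $\varepsilon_k\to0$ and $\tau_k\to0$.*

The proof combines two familiar devices. One is to normalize an unbounded sequence of multipliers. The other is to examine the least limiting value of a Lyapunov function, as in the theory of perturbed dynamical systems [3]. For proximal methods with nonsummable errors, see also [12]. Here no boundedness assumption on the multipliers is required, because a single limit point implies it.

**Lemma 5.2.** *Suppose that (4.1) holds and that $\{Y^k\}$, $\{\varepsilon_k\}$ and $\{\tau_k\}$ are bounded. If $\{y^k\}$ has a limit point, then it is bounded.*

*Proof.* Suppose that $\{y^k\}$ is unbounded. Among the indices $k\ge1$ at which $\|y^k\|$ exceeds all earlier values, choose an infinite set $K$ along which $\|y^k\|\to\infty$ and $y^k/\|y^k\|$ tends to a unit vector $u$. For $k\in K$,

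$$
\sigma_{k-1}\langle y^k,r^k\rangle=\langle y^k,y^{k-1}\rangle-\|y^k\|^2\le0.
$$

Thus $L_k\ge\langle C,X^k\rangle$, and (4.2) yields

$$
\langle y^k,r^j\rangle\le\langle C,X^j-X^k\rangle+e_k\qquad(k\in K,\ j\ge1).
$$

The right-hand side is bounded. Dividing by $\|y^k\|$ and letting $k\to\infty$ in $K$ gives $\langle u,r^j\rangle\le0$ for every $j\ge1$.

By Step 3, the sequence $\langle u,y^j\rangle$ is then nondecreasing. It has a convergent subsequence, so it is bounded. But it tends to $+\infty$ along $K$, a contradiction. ∎

*Proof of Theorem 5.1.* Suppose that a limit point exists. By Lemma 5.2, $\{y^k\}$ is bounded, so $\ell=\liminf_kL_k$ is finite. Choose an infinite set $J$ along which $L_j\to\ell$. Since $\liminf_{j\in J}L_{j-1}\ge\ell$ and $e_k\to0$, inequality (4.3) with $k=j-1$ shows that $r^j\to0$ along $J$. Hence, for each fixed $k$,

$$
L(X^j,y^k)=L_j+\langle y^j-y^k,r^j\rangle\longrightarrow\ell\qquad(j\to\infty,\ j\in J).
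$$

Now (4.2) gives $L_k\le\ell+e_k$ for every $k$. Therefore $L_k\to\ell$, and (4.3) gives $r^k\to0$ along the whole sequence. The second paragraph of the proof of Theorem 4.1 uses only $\varepsilon_k,\tau_k\to0$, so it supplies the remaining conditions. ∎

**Remark 5.3.** Under the hypotheses of Theorem 5.1, a limit point exists whenever (SDP) has a feasible point $\bar X\succ0$. To see this, suppose that $\{y^k\}$ is unbounded and use (4.4) in place of (4.2) in the proof of Lemma 5.2. This gives $\langle u,\mathcal A(X)-b\rangle\le0$ for all $X\in\mathcal M$. Taking $X=\bar X+t(X^j-\bar X)$ for small $t$ of either sign yields $\langle u,r^j\rangle=0$. Then $\langle u,y^j\rangle$ is constant, which is again a contradiction. So $\{(X^k,y^k)\}$ has a convergent subsequence, and $S^k$ converges along it by (3.1).

**Remark 5.4.** Without strict feasibility, vanishing tolerances do not guarantee a limit point. Take $n=m=1$, $l=0$, $C=0$, $\mathcal A(X)=X$, $b=0$, $\sigma_k=1$ and $Y^k=k^{-1/2}$. Then $S^k=-y^k=\sum_{j=1}^k1/j\to\infty$, although $S^k\ge0$ and $2S^kY^k\to0$.

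## 6. Conclusions

The convergence theorem of Wang and Hu follows from inequality (4.2) for consecutive iterates. The same inequality for arbitrary pairs of iterates shows that vanishing tolerances suffice. Both results require the stopping criteria (4.1). They do not cover the practical variant in [10, Section 5], which performs a fixed number of inner iterations without enforcing those criteria.
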